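\documentclass[10pt,conference]{IEEEtran}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\DeclareMathOperator{\sech}{sech}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}[prop]{Lemma}

\begin{document}

\title{Exact Noise Thresholds for Large-Scale Aggregation in the Symmetric Binary CEO Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed communication budget can be spent on a few sensors that report accurately, or on many that report very little. We study this choice for a uniform binary source seen through independent binary symmetric channels with crossover probability $0<p<1/2$, allowing any number of sensors and arbitrary block codes. Under logarithmic loss, and for $p\ge(3-\sqrt3)/6$, we find the distortion-rate function explicitly at every sum rate. It is approached by very many weak reports, which combine into a binary-input Gaussian channel. The threshold is sharp. For $(2-\sqrt2)/4<p<(3-\sqrt3)/6$ the formula holds at all large sum rates and fails at all small positive ones, and for smaller $p$ it fails at every positive sum rate. For $p>(2-\sqrt2)/4$ we also determine the least bit error probability, up to a factor that tends to one as the sum rate grows.
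\end{abstract}

\section{Introduction}

When noisy sensors share a network of limited capacity, each additional sensor reduces the rate available to the others. Murayama and Davis asked how many sensors should then be used~\cite{md08,md11}. For a binary source they fixed one architecture, in which every report is decompressed separately and a majority vote follows, and computed its error exponent at large capacity. They found numerically that above the noise level $0.211$ the best choice is an unbounded number of sensors, each of vanishing rate. They called this level-$0$ aggregation~\cite{md11}. Their analysis does not say whether spreading the capacity in this way is optimal among all codes, or at any finite capacity.

With all codes admitted, the question is the CEO problem of Berger, Zhang and Viswanathan, who expressed the error exponent as an optimization over test channels~\cite{bzv}; see also~\cite{slk}. Explicit solutions at finite capacity are known for Gaussian sources~\cite{oohama} and for erasure observations~\cite{wa}. Under logarithmic loss, Courtade and Weissman gave a single-letter characterization for each fixed number of sensors~\cite{cw}. It leaves a nonconvex optimization over one test channel per sensor, and so does not tell us how many sensors to use. In the binary case this optimization has been studied numerically and in limiting regimes, mostly under the assumption of symmetric test channels~\cite{nangir1,nangir2}.

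We solve the optimization over all test channels and all numbers of sensors when the noise is at least $(3-\sqrt3)/6=0.2113\ldots$. The result is a binary counterpart, under logarithmic loss, of Oohama's formula for infinitely many Gaussian sensors. To our knowledge it is the first explicit distortion-rate function for unboundedly many sensors with bit-flip noise. The constant $0.211$ thus has a meaning that depends on no architecture. It is the least noise at which level-$0$ aggregation, decoded jointly, minimizes the logarithmic loss at every capacity. A second threshold, $(2-\sqrt2)/4=0.1464\ldots$, governs large capacities for both the logarithmic loss and the bit error probability.

The main difficulty is that sensors may use asymmetric test channels. Such a channel can beat a Gaussian channel of equal cost when the prior is biased, so the sensors cannot be replaced by Gaussian ones one at a time. We instead enlarge the problem by offering Poisson observations at a discount. The discount is large enough to displace every sensor of positive rate, yet too small for a Poisson observation to be optimal.

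Section~\ref{sec:model} defines the model and Section~\ref{sec:results} states two propositions. They are proved in Section~\ref{sec:analysis}, and Section~\ref{sec:disc} describes what remains open.

\section{System Model}\label{sec:model}

This section describes the admissible codes, the two fidelity criteria, and the candidate for the optimum. All information is measured in nats.

\subsection{Sensors and Codes}

The source symbols $X_1,\dots,X_n$ are independent and uniform on $\{\pm1\}$. Sensor $a=1,\dots,L$ observes $Y_i(a)$, which equals $-X_i$ with probability $p\in(0,1/2)$ and $X_i$ otherwise. The flips are independent of each other and of the source. Each sensor sends a message $J_a\in\mathcal J_a$, an arbitrary function of its own $n$ observations. The capacity constraint is
\[
\sum_{a=1}^L\ln|\mathcal J_a|\le nC .
\]
The observer may process $J=(J_1,\dots,J_L)$ in any way. We write
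\[
\theta=1-2p,\qquad \alpha=\frac{\theta^2}{1-\theta^2}=\frac{(1-2p)^2}{4p(1-p)} .
\]

\subsection{Fidelity Criteria}

An observer who outputs distributions $q_i$ on $\{\pm1\}$ suffers the logarithmic loss $-\frac1n\sum_i\mathbb E\ln q_i(X_i)$. Let $D_L(C)$ be its infimum over all $n$ and all codes with $L$ sensors, and put $D(C)=\inf_LD_L(C)$.

An observer who outputs symbols $\hat X_i$ has the bit error probability $\frac1n\sum_i\Pr(\hat X_i\ne X_i)$. Let $P(C)$ be its infimum over all $n$, $L$ and codes.

\subsection{Level-$0$ Aggregation}

For a standard normal $Z$ independent of a uniform sign $X$, let
\[
H_G(s)=H(X\mid\sqrt s\,X+Z)=\mathbb E\ln\bigl(1+e^{-2s-2\sqrt sZ}\bigr),
\]
and let $Q(x)=\Pr(Z>x)$. Define $s(C)\ge0$ as the unique solution of
\begin{equation}\label{eq:s}
C=\ln2-H_G(s)+\frac{s}{2\alpha}.
\end{equation}
Suppose that every sensor quantizes through the same weak binary symmetric test channel and bins the result, and that the observer decodes jointly. As $L\to\infty$ this scheme approaches the loss $H_G(s(C))$ and the error probability $Q(\sqrt{s(C)})$; see Section~\ref{sec:gauss}. We keep the name level-$0$ aggregation for this limit.

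\section{Statement of Results}\label{sec:results}

The two critical noise levels are
\[
p_0=\frac{3-\sqrt3}{6},\qquad p_c=\frac{2-\sqrt2}{4}.
\]
The conditions $p\ge p_0$ and $p\ge p_c$ are equivalent to $\alpha\le1/2$ and $\alpha\le1$, respectively.

\subsection{Finite Capacity Result}

\begin{prop}\label{prop:log}
We always have $D(C)\le H_G(s(C))$. The equality
\begin{equation}\label{eq:main}
D(C)=H_G(s(C))
\end{equation}
behaves as follows.
\begin{itemize}
\item[(a)] If $p\ge p_0$, it holds for every $C>0$.
\item[(b)] If $p_c<p<p_0$, it holds for all sufficiently large $C$ and fails for all sufficiently small $C>0$.
\item[(c)] If $p\le p_c$, it fails for every $C>0$.
\end{itemize}
In (a), and for all sufficiently large $C$ in (b), we have $D_L(C)>D(C)$ for every finite $L$.
\end{prop}

Oohama's Gaussian formula~\cite{oohama} can be written as $C=\frac12\ln(1+s)+s/(2\alpha)$, where $1/(1+s)$ is the normalized squared error and $\alpha$ is the signal-to-noise ratio of one sensor. Equation~\eqref{eq:s} has the same form, with the binary-input mutual information as its first term.

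\subsection{Large Deviations Result}

\begin{prop}\label{prop:err}
If $p>p_c$, then as $C\to\infty$,
\begin{equation}\label{eq:err}
P(C)=(1+o(1))\,\frac{2^{\alpha}e^{-\alpha C}}{\sqrt{4\pi\alpha C}} .
\end{equation}
If $p=p_c$, then $-C^{-1}\ln P(C)\to\alpha$. If $p<p_c$, the lower limit of $-C^{-1}\ln P(C)$ exceeds $\alpha$.
\end{prop}

\subsection{Comparison with Separate Decompression}

Let $h$ be the binary entropy and $\phi(m)=\ln2-h(\frac{1+m}2)$. At the rate $\phi(\epsilon)$ per sensor, the exponent found in~\cite{md11} is
\[
-\frac{\ln(1-\theta^2\epsilon^2)}{2\phi(\epsilon)}
=\theta^2\Bigl[1+\frac{3\theta^2-1}{6}\epsilon^2+O(\epsilon^4)\Bigr].
\]
The correction changes sign exactly at $p_0$, in agreement with the transition observed there. By Proposition~\ref{prop:err}, optimal codes multiply the level-$0$ exponent $\theta^2$ by $1/(4p(1-p))$ when $p\ge p_c$, and they move the transition of the exponent down to $p_c$.

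\section{Analysis}\label{sec:analysis}

We first reduce the problem to one source symbol and prove the achievability statements. We then introduce the enlarged problem and show that its minimizer is Gaussian in the stated ranges.

\subsection{Reduction to One Symbol}

Let $U$ be an observation of a uniform sign $X$, and define $y$ by $\mathbb E[X|U]=\tanh y$. We represent $U$ by the measure $T$ obtained by weighting the law of $y$ by $\sech y$. Then $e^{\pm y}T$ is the law of $y$ given $X=\pm1$, and conditionally independent observations combine by convolution. The function $\hat T(x)=\int e^{xy}dT$ is the Hellinger transform~\cite{lecam}. The conditional entropy and the Bayes error are
\[
H=\int\omega\,dT,\qquad P_e=\frac12\int e^{-|y|}dT,
\]
where $\omega(y)=\cosh y\,\ln(2\cosh y)-y\sinh y$. Since $\omega-\omega''=\sech$, Fourier inversion gives
\begin{equation}\label{eq:four}
H=\int_{\mathbb R}\hat T(iv)\,\frac{\sech(\pi v/2)}{2(1+v^2)}\,dv .
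\end{equation}
The observation $\sqrt sX+Z$ has $\hat T(x)=e^{(x^2-1)s/2}$. Hence $H_G$ is decreasing and strictly convex, and $H_G(s)\le e^{-s/2}$.

Throughout, $t=\tanh y$. Under $\cosh y\,T(dy)$ the variable $t$ has mean zero. We use two elementary identities. If $f(y)=\cosh y\,\Phi(t)$, then
\begin{equation}\label{eq:t}
f''-f=\sech^3y\;\Phi''(t).
\end{equation}
In particular, the combinations of $e^{\pm y}$ correspond to affine $\Phi$. Also,
\begin{multline}\label{eq:taylor}
f(y+\eta)-f(y)\cosh\eta-f'(y)\sinh\eta\\
=\int_0^\eta\sinh(\eta-u)\,(f''-f)(y+u)\,du .
\end{multline}

If $U$ is the output of a test channel applied to one noisy observation $Y$, then $t=\theta\,\mathbb E[Y|U]$. So $|y|\le b$, where $\tanh b=\theta$ and $\sinh^2b=\alpha$. Moreover $\alpha I(Y;U|X)=\int\gamma\,dT$, with
\[
\gamma(y)=\alpha\cosh y\,[\phi(t/\theta)-\phi(t)].
\]
Since $\phi''(m)=1/(1-m^2)$, identity~\eqref{eq:t} gives
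\begin{equation}\label{eq:N}
\gamma''-\gamma=N,\qquad N(y)=\frac{\cosh y}{1-\sinh^2y/\alpha}.
\end{equation}
The function $\gamma$ is continuous on $[-b,b]$, is comparable to $y^2$, and has $\gamma'\to\pm\infty$ at $\pm b$.

From now on a \emph{sensor} is any measure $T_a$ on $[-b,b]$ with $\int e^{\pm y}dT_a=1$. Its \emph{cost} is $\int\gamma\,dT_a$, and it is \emph{silent} if $T_a=\delta_0$. The total cost of the observations in use is denoted by $\Gamma$. The next lemma is the conditioning argument of~\cite{wa,cw}.

\begin{lemm}\label{lem:red}
For every code with $L$ sensors and capacity $C$ there is a random choice of $T_1,\dots,T_L$ such that
\[
\mathbb E\Gamma\le\alpha\bigl(C-\ln2+H(X^n|J)/n\bigr).
\]
For $T=T_1*\dots*T_L$, the means $\mathbb EH$ and $\mathbb EP_e$ are at most the logarithmic loss and the bit error probability of the code, respectively.
\end{lemm}

\begin{IEEEproof}
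Given $X^n$, all the $Y_i(a)$ are independent. Therefore
\begin{align*}
nC&\ge H(J)=I(X^n;J)+\sum_aI(Y^n(a);J_a|X^n)\\
&\ge n\ln2-H(X^n|J)+\sum_{i,a}I(Y_i(a);J_a|X^n).
\end{align*}
Choose $i$ uniformly and condition on $(X_j)_{j\ne i}$. The $J_a$ are then outputs of independent test channels applied to the $Y_i(a)$, and these define the $T_a$. Revealing $(X_j)_{j\ne i}$ cannot increase the optimal loss on $X_i$.
\end{IEEEproof}

\subsection{The Gaussian Limit and Its Stability}\label{sec:gauss}

We use the Berger--Tung theorem~\cite{bt} in the following form; see also~\cite{cw}. Given finite test channels $Y(a)\to U_a$, the losses $H$ and $P_e$ can be approached at any sum rate above
\[
I(Y(1),\dots,Y(L);U_1,\dots,U_L)=\ln2-H+\Gamma/\alpha .
\]

A binary symmetric test channel gives atoms at $\pm\lambda$ and $\hat T(x)=\cosh(x\lambda)/\cosh\lambda$. By~\eqref{eq:N}, its cost is
\begin{equation}\label{eq:bsc}
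\Gamma_\lambda=\frac{\lambda^2}2+\Bigl(\frac1\alpha-2\Bigr)\frac{\lambda^4}{12}+O(\lambda^6).
\end{equation}
With $\lambda^2=s/L$, the convolution of $L$ copies converges weakly to the Gaussian measure with parameter $s$, and the cost tends to $s/2$. Letting $s\uparrow s(C)$ gives
\begin{equation}\label{eq:ach}
D(C)\le H_G(s(C)),\qquad P(C)\le Q\bigl(\sqrt{s(C)}\bigr).
\end{equation}

Now fix $s=s(C)>0$. Combine one such sensor with a Gaussian observation of parameter $s-2\Gamma_\lambda$, so that the cost is still $s/2$. Expanding~\eqref{eq:four} in $\lambda$, we find $H=H_G(s)+S(s)\lambda^4/24+O(\lambda^6)$, where
\begin{equation}\label{eq:S}
S(s)=\int_{\mathbb R}\Bigl(\frac1\alpha-1-v^2\Bigr)\frac{e^{-s(1+v^2)/2}}{\cosh(\pi v/2)}\,dv .
\end{equation}
If $S(s)<0$, then $H<H_G(s)$ for small $\lambda$. Use this scheme on a fraction $\tau$ of the symbols and send nothing about the rest. For some $\tau<1$ the loss equals $H_G(s)$, and the rate is $\ln2-H_G(s)+\tau s/(2\alpha)<C$. A slightly larger $\tau$ shows that~\eqref{eq:main} fails.

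If $\alpha\ge1$, then $S(s)<0$ for all $s$. If $\alpha>1/2$, then $S(0)=2/\alpha-4<0$. This proves all the failure statements of Proposition~\ref{prop:log}.

\subsection{An Enlarged Problem}

Put $N_0(u)=e^{2u^2/3}$. This function takes the place of $N$ in pricing Poisson observations. For $\eta\ne0$, let $k_\eta$ be the measure between $0$ and $\eta$ with density proportional to $\sinh|\eta-u|$, normalized by $\int N_0\,dk_\eta=1$. Let $k_0=\delta_0$, so that $k_\eta$ is weakly continuous in $\eta$. Since $N_0$ grows faster than any exponential, we can fix $\bar\eta\ge1$ with
\begin{equation}\label{eq:bar}
\int e^{|u|}\,dk_{\pm\bar\eta}<1 .
\end{equation}

For a finite measure $\Pi$ on $[-\bar\eta,\bar\eta]$, define $T_\Pi$ by
\[
\ln\hat T_\Pi(x)=(x^2-1)\iint e^{xu}\,k_\eta(du)\,\Pi(d\eta),
\]
and let its cost be the total mass $|\Pi|$. The choice $\Pi=\frac s2\delta_0$ gives the Gaussian observation at its true cost. By~\eqref{eq:taylor}, an atom at $\eta\neq0$ gives
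\[
\ln\hat T_\Pi(x)=\Lambda(e^{x\eta}-\cosh\eta-x\sinh\eta)
\]
for some $\Lambda>0$. This is the observation of a Poisson variable with mean $\Lambda e^{\eta X}$. For general $\Pi$, the measure $T_\Pi$ exists by the L\'evy--Khintchine theorem; it is an infinitely divisible experiment~\cite{lecam}.

A \emph{system} consists of sensors $T_1,\dots,T_L$ and a measure $\Pi$. It has $T=T_1*\dots*T_L*T_\Pi$ and $\Gamma=\sum_a\int\gamma\,dT_a+|\Pi|$. For fixed $L$ and $\mu>0$ we minimize
\[
F=H+\mu\Gamma .
\]
We may assume $|\Pi|\le(\ln2)/\mu$. The set of systems is then weakly compact, and $F$ is continuous by~\eqref{eq:four}. So a minimizer exists.

Call a nonzero finite positive mixture of translates of $\sech$ a \emph{profile}. At any point, a profile $M$ has $(\ln M)'=-\mathbb Eq$ and $(\ln M)''=2\mathbb Eq^2-1-(\mathbb Eq)^2$ for some random $q\in(-1,1)$. Hence
\begin{equation}\label{eq:prof}
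|(\ln M)'|\le1,\qquad|(\ln M)''|\le1 .
\end{equation}
The profile of a system is
\[
M(y)=\frac1\mu\int\sech(y+\ell)\,T(d\ell).
\]
We write $M_a$ for the profile with sensor $a$ removed, so that $M(y)=\int M_a(y+\ell)\,T_a(d\ell)$.

\begin{lemm}\label{lem:kkt}
Every minimizer satisfies
\begin{equation}\label{eq:k1}
\int M\,dk_\eta\le1\qquad(|\eta|\le\bar\eta),
\end{equation}
with equality on the support of $\Pi$. If some minimizer has a sensor that is not silent, then some minimizer has a sensor $T_a$ consisting of two atoms $c\pm\lambda\in(-b,b)$, with $|c|<\lambda$. This sensor has mass $B=\cosh c/\cosh\lambda$ and satisfies
\begin{equation}\label{eq:k2}
\int_{c-\lambda}^{c+\lambda}e^{\pm y}\,(N-M_a)\,dy=0 .
\end{equation}
\end{lemm}

\begin{IEEEproof}
By~\eqref{eq:four}, adding mass to $\Pi$ at $\eta$ changes $F$ at the rate $\mu(1-\int M\,dk_\eta)$. This gives~\eqref{eq:k1}. Scaling $\Pi$ down gives equality on its support.

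Up to a constant, $F/\mu=\int\Psi\,dT_a$, where $\Psi''-\Psi=N-M_a$. Thus the law of $t$ minimizes the mean of $\Psi/\cosh y$ among laws of mean zero on $[-\theta,\theta]$. Every such law is a mixture of $\delta_0$ and two-point laws of mean zero. If $T_a\ne\delta_0$, one of the two-point laws is therefore also optimal. The corresponding sensor has weights $\sinh(\lambda\mp c)/\sinh2\lambda$, whose sum is $B$.

A supporting line of the convex envelope of $\Psi/\cosh y$ at $t=0$ touches the function at both atoms, as in~\cite{ww}. The slopes at $\pm\theta$ are $\pm\infty$, so both contacts are interior tangencies. Subtract the corresponding combination of $e^{\pm y}$ from $\Psi$ and integrate by parts. This gives~\eqref{eq:k2}.
\end{IEEEproof}

\subsection{Exclusion of Poisson Observations}

\begin{lemm}\label{lem:poi}
If all sensors of a minimizer are silent, then $\Pi$ is concentrated at $0$.
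\end{lemm}

\begin{IEEEproof}
By~\eqref{eq:prof}, $\ln(M/N_0)$ is strictly concave, so $M-N_0$ has at most two zeros. By~\eqref{eq:k1}, the function
\[
r(\eta)=\int_0^\eta\sinh(\eta-u)\,(M-N_0)(u)\,du
\]
is nonpositive on $[-\bar\eta,\bar\eta]$. It is negative at $\pm\bar\eta$ by~\eqref{eq:bar}, because $M(u)\le M(0)e^{|u|}\le e^{|u|}$.

Suppose that $\eta\ne0$ lies in the support of $\Pi$. Then $r(\eta)=r'(\eta)=0$, that is,
\begin{equation}\label{eq:k3}
\int_0^\eta e^{\pm u}(M-N_0)\,du=0 .
\end{equation}
This forces two zeros of $M-N_0$ strictly between $0$ and $\eta$. A second nonzero support point would give two disjoint open intervals with the same orthogonality, and hence four zeros. A support point at $0$ would give a third zero. So $\Pi$ is a single atom, and by reflection we may take $\eta>0$.

Put $w_k=\Lambda^k/k!$, with $w_k=0$ for $k<0$, and put $m=\Lambda\sinh\eta/\eta>\Lambda$. Then $M(y)$ is proportional to $\sum_kw_k\sech(\eta(k-m)+y)$. Since $w_{k-1}=kw_k/\Lambda$,
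\[
\frac{M(3\eta/2)}{M(\eta/2)}=\frac1\Lambda\,
\frac{\sum_kk\,w_k\sech(\eta(k-m+\frac12))}{\sum_kw_k\sech(\eta(k-m+\frac12))}.
\]
The factor $\sech$ is a mixture of indicators of intervals centered at $m-\frac12$. The integers in such an interval form a block $\{i,\dots,j\}$ with $(i+j)/2\le m$.

We claim that $\sum_{k=i}^j(k-m)w_k\le0$. The mean of $k$ on a block increases with $\Lambda$, so it suffices to use the weights $w_k'=m^k/k!$. The sum then telescopes to $m(w'_{i-1}-w'_j)$. If $i\le0$, this is nonpositive. Otherwise $w'_j/w'_{i-1}=m^{j-i+1}/(i\cdots j)\ge1$, by the inequality of arithmetic and geometric means. The claim follows, and it gives
\[
\frac{M(3\eta/2)}{M(\eta/2)}\le\frac{\sinh\eta}{\eta}<e^{\eta^2/6}.
\]

The function $\ln M+y^2/2$ is convex by~\eqref{eq:prof}, and its chord over $[\eta/2,3\eta/2]$ has slope below $7\eta/6$. The same is then true of its chord over $[\eta/2-v,\eta/2+v]$ for $0<v\le\eta/2$. Hence
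\begin{equation}\label{eq:ratio}
\frac{M(\eta/2+v)}{M(\eta/2-v)}<e^{4\eta v/3}=\frac{N_0(\eta/2+v)}{N_0(\eta/2-v)} .
\end{equation}

Let $M_e,M_o$ and $N_e,N_o$ be the even and odd parts of $M$ and $N_0$ about $\eta/2$, as functions of $v\ge0$. The identity
\[
\sech(z+v)+\sech(z-v)=\frac{2\cosh z\cosh v}{\cosh^2z+\sinh^2v}
\]
shows that $M_e/\cosh v$ decreases. On the other hand, $N_e/\cosh v$ increases. So $g=(M_e-N_e)\cosh v$ can change sign only from positive to negative. Its integral over $[0,\eta/2]$ is zero by~\eqref{eq:k3}. Now~\eqref{eq:k3} and~\eqref{eq:ratio} give
\begin{align*}
0&=\int_0^{\eta/2}(M_o-N_o)\sinh v\,dv\\
&<\int_0^{\eta/2}g(v)\tanh v\,\tanh\frac{2\eta v}3\,dv\le0,
\end{align*}
where the last step holds because the factor multiplying $g$ increases. This is a contradiction.
\end{IEEEproof}

\subsection{Exclusion of Active Sensors at High Noise}

We first turn~\eqref{eq:k1} into a pointwise bound.

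\begin{lemm}\label{lem:link}
Every profile $M$ satisfying~\eqref{eq:k1} obeys $M(y)\le e^{5y^2/2}$ for all $y$.
\end{lemm}

\begin{IEEEproof}
Otherwise $\ln M-5y^2/2$ has a positive maximum at some $y_0$. Since $M(0)\le1$, we may assume by reflection that $y_0>0$. By~\eqref{eq:prof}, $5y_0\le1$. Put $\eta=3y_0\le3/5$. The tangent at $y_0$ to the convex function $\ln M+y^2/2$ gives
\[
\frac{M(u)}{N_0(u)}-1\ge\ln\frac{M(u)}{N_0(u)}>g(u):=2\eta u-\frac{\eta^2}3-\frac{7u^2}6 .
\]
On $[0,\eta]$ we have $g\ge-\eta^2/3$. Under the density $2(\eta-u)/\eta^2$, the mean of $g$ is $5\eta^2/36$. The probability measure $N_0k_\eta$ is proportional to this density times
\[
w(u)=N_0(u)\frac{\sinh(\eta-u)}{\eta-u},\qquad1\le w\le e^{2\eta^2/3}<\frac43 .
\]
The mean of $gw$ is thus at least $5\eta^2/36-\eta^2/9>0$. So $\int M\,dk_\eta>1$, contrary to~\eqref{eq:k1}.
\end{IEEEproof}

\begin{lemm}\label{lem:high}
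If $\alpha\le1/2$, then for all $L$ and $\mu>0$, every sensor of every minimizer is silent.
\end{lemm}

\begin{IEEEproof}
Otherwise take the two-point sensor of Lemma~\ref{lem:kkt}, and let $I=[c-\lambda,c+\lambda]$.

\emph{Step 1: replacing $M_a$ by one translate.} The ratio $\int_Ie^yM_a/\int_Ie^{-y}M_a$ is an average of the same ratios for translates of $\sech$. By the intermediate value theorem, there is $\tilde M(y)=A\sech(y+\ell_0)$ with
\begin{equation}\label{eq:match}
\int_Ie^{\pm y}(M_a-\tilde M)\,dy=0 .
\end{equation}
Let $R$ solve $R''-R=M_a-\tilde M$ with $R=R'=0$ at $c-\lambda$. By~\eqref{eq:match}, also $R=R'=0$ at $c+\lambda$. We show that $R\ge0$ on $\mathbb R$.

By~\eqref{eq:t}, the second derivative of $R/\cosh y$ in $t$ has the sign of
\[
\frac1{\tilde M\cosh y}-\frac1{M_a\cosh y}.
\]
The first term is affine in $t$. The second is a multiple of a harmonic mean of the affine functions $1+t\tanh\ell$, and so is concave. The difference is therefore convex. If it vanishes on $I$, it is nonnegative elsewhere, and $R\ge0$. Otherwise~\eqref{eq:match} forces two sign changes inside $I$, in the order $+,-,+$. On the outer pieces $R/\cosh y$ is convex with a double zero, hence nonnegative. On the middle piece it is concave with nonnegative end values. So again $R\ge0$.

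Apply~\eqref{eq:taylor} to $R$ at the atoms $y=c\pm\lambda$. It gives $\int(M_a-\tilde M)(y+u)\,k_\eta(du)\ge0$. Hence the profile
\[
\bar M(y)=\int\tilde M(y+\ell)\,T_a(d\ell)
\]
also satisfies~\eqref{eq:k1}.

\emph{Step 2: an upper bound on $\tilde M$.} Put $W=1/\tilde M$. This is a combination of $e^{\pm y}$, so $\int W(y+\ell)\,T_a(d\ell)=W(y)$. The Cauchy--Schwarz inequality gives $\bar MW\ge B^2$. For $t^2<1/3$ let
\[
N_*(y)=\frac{\cosh y}{1-2\sinh^2y}=\frac{\sech y}{1-3t^2}.
\]
We have $\ln N_*\ge(y^2/2-y^4/12)+(2y^2+2y^4)\ge5y^2/2$. By Lemma~\ref{lem:link}, $\bar M\le N_*$, and so $WN_*\ge B^2$.

The product $WN_*$ is a positive affine function of $t$ divided by $1-3t^2$. It has a minimum $\rho\ge B^2$ at some $t_0$ with $t_0^2<1/3$. Tangency at $t_0$ means that
\[
WN_*=\rho\Bigl(1+\frac{3(t-t_0)^2}{1-3t^2}\Bigr).
\]

\emph{Step 3: the contradiction.} Write $\langle\cdot\rangle$ for the uniform average over $y\in I$. Since $\alpha\le1/2$, we have $N\ge N_*$ on $I$. By~\eqref{eq:k2} and~\eqref{eq:match}, $\langle WN\rangle=\langle W\tilde M\rangle=1$. With $g=\sinh y-t_0\cosh y$, this yields
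\begin{equation}\label{eq:B}
\frac1{B^2}-1\ge3\Bigl\langle\frac{g^2}{1-2\sinh^2y}\Bigr\rangle\ge3\langle g^2\rangle+6\langle g^2y^2\rangle .
\end{equation}
Let $\sigma=\sinh(2\lambda)/(2\lambda)$. Minimizing $\langle g^2\rangle$ over all real $t_0$ gives
\[
\langle g^2\rangle\ge\frac{\sigma^2-1}{2(1+\sigma\cosh2c)}\ge\frac{\sigma-1}{2\cosh2c}\ge\frac{\lambda^2+\lambda^4/5}{3\cosh2c}.
\]
Next, with $t_0=\tanh y_0$,
\[
g^2=(1-t_0^2)\sinh^2(y-y_0)\ge\tfrac23(y-y_0)^2 .
\]
Every monic quadratic has mean square at least $4\lambda^4/45$ on $I$. Therefore $6\langle g^2y^2\rangle\ge16\lambda^4/45$. As $\lambda<b<1$, the right side of~\eqref{eq:B} is at least
\[
\frac{\lambda^2+5\lambda^4/9}{\cosh2c}>\frac{\sinh^2\lambda}{\cosh2c}.
\]
Put $\xi=\sinh^2\lambda$ and $\zeta=\sinh^2c$. We have shown that $(\xi-\zeta)/(1+\zeta)>\xi/(1+2\zeta)$, which says that $\zeta(\xi-1-2\zeta)>0$. This is impossible, because $\xi\le1/2$.
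\end{IEEEproof}

\subsection{Large Deviation Analysis}

In this subsection $\alpha\le1$, and implied constants depend only on $\alpha$. For a system, put $K=\ln\hat T$ and $K_*=\min_{|x|\le1}K(x)$. Its departure from a Gaussian observation is measured by
\[
\Delta=\sum_a\int y^4\,dT_a+\iint u^2\,k_\eta(du)\,\Pi(d\eta).
\]
Note that $\Delta=O(\Gamma)$.

\begin{lemm}\label{lem:chern}
There is $\kappa\ge0$, positive if $\alpha<1$, such that every system satisfies $K_*\ge-\Gamma+\kappa\Delta$.
\end{lemm}

\begin{IEEEproof}
Fix $|x|\le1$. It suffices to bound each factor of $\hat T(x)$. For $T_\Pi$ we use
\[
(1-x^2)e^{xu}\le e^{xu-x^2}\le e^{u^2/4}\le N_0(u)-\tfrac5{12}u^2 .
\]

For a sensor we have $t^2\le1/2$, and we claim that
\begin{equation}\label{eq:pt}
e^{xy}-\tfrac23x\sinh y\ge e^{xt/3-t^6/15}.
\end{equation}
By symmetry take $y>0$. Put $d=y-t/3\ge2t/3$ and $r=\frac23\sinh y-d$. Then
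\[
r=\sum_{k\ge2}\Bigl[\frac23\binom{2k}k4^{-k}-\frac1{2k+1}\Bigr]t^{2k+1}.
\]
The coefficients are positive, because $(2k+1)\binom{2k}k4^{-k}$ increases and equals $3/2$ at $k=1$. So $r/t^5$ increases. At $t^2=1/2$ we have $r=\frac23+\frac{\sqrt2}6-\ln(1+\sqrt2)<0.022<t^5/8$. Hence $r\le t^5/8$ throughout, and $(r/d)^2\le t^6/30$.

Divide the left side of~\eqref{eq:pt} by $e^{xt/3}$. Since $xe^{-xt/3}\le x$, the result is at least $e^{xd}-x(d+r)$. With $\beta=1+r/d$, the minimum of this over $x$ is
\[
\beta(1-\ln\beta)\ge1-(r/d)^2\ge e^{-t^6/15}.
\]
This proves~\eqref{eq:pt}. Since $\mathbb Et=0$, Jensen's inequality now gives
\[
-\ln\hat T_a(x)\le\mathbb E[\ln\cosh y+t^6/15].
\]
Finally, $\gamma/\cosh y-\ln\cosh y$ has a double zero at $t=0$. Its second derivative in $t$ is
\[
\frac1{(1-t^2/\theta^2)(1-t^2)}-\frac{1+t^2}{(1-t^2)^2}\ge\Bigl(\frac1\alpha-1\Bigr)t^2+2t^4 .
\]
So the cost of the sensor exceeds $-\ln\hat T_a(x)$ by at least $(1/\alpha-1)\mathbb Et^4/12$.
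\end{IEEEproof}

The next lemma follows the tilting method of Bahadur and Rao~\cite{br}.

\begin{lemm}\label{lem:llt}
Every system satisfies
\begin{equation}\label{eq:crude}
H\ge P_e\ge\tfrac38\exp\bigl(K_*-O(\sqrt\Gamma)\bigr).
\end{equation}
Along any sequence of systems with $\Gamma\to\infty$ and $\Delta=o(\Gamma)$, every continuous $f=O(e^{-|y|/2})$ satisfies
\begin{equation}\label{eq:llt}
\int f\,dT=\frac{e^{K_*}}{\sqrt{4\pi\Gamma}}\Bigl(\int f\,dy+o(1)\Bigr).
\end{equation}
\end{lemm}

\begin{IEEEproof}
We may assume $\Gamma>0$. For $|x|\le1$ and $|y|\le b$,
\[
e^{xy}-\cosh y-x\sinh y=(x^2-1)\gamma(y)+O(|y|^3),
\]
and the same holds after one or two derivatives in $x$. Likewise $e^{xu}=N_0(u)+O(|u|)$. Each $\hat T_a(x)$ is bounded away from zero, and the squared cost of a sensor is $O(\int|y|^3dT_a)$. Summing over the factors and using the Cauchy--Schwarz inequality, we obtain
\[
K(x)=(x^2-1)\Gamma+O(\sqrt{\Gamma\Delta}),
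\]
again with two derivatives.

The function $K$ is strictly convex and $K(\pm1)=0$, so it has an interior minimizer $x_*$. The probability measure $T_*=e^{x_*y-K_*}T$ has mean zero and variance $V=K''(x_*)=O(\Gamma)$. By Chebyshev's inequality it gives mass at least $3/4$ to $|y|\le2\sqrt V$. This proves~\eqref{eq:crude}.

Along the stated sequence, $x_*\to0$ and $V\sim2\Gamma$. Let $\chi$ be the characteristic function of $T_*$. All summands and jumps are bounded, so $\chi(v/\sqrt V)\to e^{-v^2/2}$. Applying $\cos z\le1-z^2/2+z^4/24$ to the symmetrized sensors and to the jumps gives
\[
|\chi(v)|\le\exp\bigl(-v^2V/2+O(v^4\Delta)\bigr).
\]
On any fixed bounded interval this is eventually at most $e^{-v^2V/4}$.

Take a positive integrable $f_0$ whose Fourier transform has compact support. Fourier inversion and dominated convergence give $\sqrt{2\pi V}\int e^{ivy}f_0\,dT_*\to\int e^{ivy}f_0\,dy$ for every $v$. By L\'evy's continuity theorem, $\sqrt{2\pi V}\,T_*$ converges vaguely to Lebesgue measure. The bound on $\chi$, applied to translates of $f_0$, also bounds its mass on unit intervals uniformly. Since $\int f\,dT=e^{K_*}\int fe^{-x_*y}dT_*$, we obtain~\eqref{eq:llt}.
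\end{IEEEproof}

\begin{lemm}\label{lem:large}
If $\alpha<1$, there is $\mu_0>0$ such that for all $L$ and all $\mu<\mu_0$, every sensor of every minimizer is silent.
\end{lemm}

\begin{IEEEproof}
Otherwise there is a sequence of minimizers with $\mu\to0$, each having a two-point sensor as in Lemma~\ref{lem:kkt}. By reflection let $c\ge0$. Comparison with Gaussian systems gives $H\to0$ and $H\le H_G(2\Gamma)\le e^{-\Gamma}$. By Lemma~\ref{lem:chern} and~\eqref{eq:crude}, it follows that $\Gamma\to\infty$ and $\Delta=O(\sqrt\Gamma)$.

These properties persist when sensor $a$ is removed. Apply~\eqref{eq:llt} to translates of $\sech$, $\sech'$ and $\sech''$. It shows that $M_a/M_a(0)\to1$, and that its first two derivatives tend to $0$. The convergence is locally uniform, since $M_a'''=O(M_a)$. Also
\begin{equation}\label{eq:M0}
1\ge M(0)=B\,M_a(0)(1+o(1)),
\end{equation}
so $M_a(0)$ is bounded.

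The function $N(y)-y^2/2$ increases with $|y|$. Hence $N(c+v)-N(c-v)\ge2cv$ for $0\le v\le\lambda$. Testing~\eqref{eq:k2} against $\sinh(y-c)$ gives $c\lambda^3=o(\lambda^3)$, so $c\to0$.

Suppose that $\lambda\to\lambda_0>0$ along a subsequence. Test~\eqref{eq:k2} against $\cosh(y-c)$, and use~\eqref{eq:M0} and Fatou's lemma. This gives
\[
\int_0^{\lambda_0}N\cosh y\,dy\le\cosh\lambda_0\sinh\lambda_0=\int_0^{\lambda_0}\cosh2y\,dy .
\]
But $N\cosh y\ge\cosh^4y>\cosh2y$ for $y\ne0$. Therefore $\lambda\to0$.

Put $\nu=N''(0)=1+2/\alpha>3$. On $|y|\le4\lambda$, the function $M_a$ is affine up to $o(\lambda^2)$. The equations~\eqref{eq:k2} determine the affine part:
\[
M_a(y)=1+\nu\Bigl(cy-\frac{c^2}2+\frac{\lambda^2}6\Bigr)+o(\lambda^2).
\]
The sensor has mass $1-(\lambda^2-c^2)/2+O(\lambda^4)$ and first moment $O(\lambda^3)$. The measure $k_{2c}$ has mass $1-4c^2/9+O(c^4)$ and first moment $2c/3+O(c^3)$. Consequently
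\[
\int M\,dk_{2c}=1+\frac{\nu-3}6\lambda^2+\frac{3\nu+1}{18}c^2+o(\lambda^2).
\]
This eventually exceeds $1$, contrary to~\eqref{eq:k1}.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:log}}

Only the converse remains. Let $C>0$, $s=s(C)$ and $\mu=-2H_G'(s)$. Assume either that $\alpha\le1/2$, or that $\alpha<1$ and $C$ is so large that $\mu<\mu_0$. By Lemmas~\ref{lem:poi}, \ref{lem:high} and~\ref{lem:large}, every minimizer of $F$ is purely Gaussian. By strict convexity of $H_G$, its parameter is $s$.

The systems with $L$ sensors and $\Pi=0$ form a compact set that contains no minimizer. So there is $\epsilon_L>0$ such that all of them satisfy
\[
H+\mu\Gamma\ge H_G(s)+\mu s/2+\epsilon_L .
\]
A code with logarithmic loss $D$ has $H(X^n|J)\le nD$. Lemma~\ref{lem:red} then gives
\[
D+\mu\alpha(C-\ln2+D)\ge H_G(s)+\mu s/2+\epsilon_L .
\]
By~\eqref{eq:s}, this is $D\ge H_G(s)+\epsilon_L/(1+\mu\alpha)$. Together with~\eqref{eq:ach}, it proves~\eqref{eq:main} and $D_L(C)>D(C)$.

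\subsection{Proof of Proposition~\ref{prop:err}}

Let $\alpha<1$. The right side of~\eqref{eq:err} is asymptotic to $Q(\sqrt{2\alpha(C-\ln2)})$, so the upper bound follows from~\eqref{eq:ach}.

For the lower bound, consider any sequence of systems with $\Gamma\to\infty$. Along terms with $\Delta\ge\Gamma^{3/4}$, Lemma~\ref{lem:chern} and~\eqref{eq:crude} give $e^\Gamma P_e\to\infty$. Along the other terms, Lemma~\ref{lem:chern} and~\eqref{eq:llt} give $P_e\ge(1-o(1))e^{-\Gamma}/\sqrt{4\pi\Gamma}$. Hence for each $\epsilon>0$ there is $s_0$ such that every system satisfies
\[
P_e\ge(1-\epsilon)\,Q\bigl(\sqrt{\max(2\Gamma,s_0)}\bigr).
\]
Here systems with $2\Gamma<s_0$ are covered by adding a Gaussian observation.

The function $Q(\sqrt s)$ is convex and decreasing. Its tangent at a sufficiently large point $\bar s$ lies below $Q(\sqrt{\max(s,s_0)})$ for all $s\ge0$. For a code with bit error probability $\delta$, put $\bar s=2\alpha(C-\ln2+h(\delta))$. Fano's inequality and Lemma~\ref{lem:red} give $2\mathbb E\Gamma\le\bar s$. Averaging the tangent bound yields $\delta\ge(1-\epsilon)Q(\sqrt{\bar s})$. Now let $\delta\downarrow P(C)$. Since $h(P(C))\to0$ and $\epsilon$ is arbitrary, \eqref{eq:err} follows.

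If $\alpha=1$, Lemma~\ref{lem:chern} and~\eqref{eq:crude} give $P_e\ge c_\epsilon e^{-(1+\epsilon)\Gamma}$ with $c_\epsilon>0$. By Lemma~\ref{lem:red} and Jensen's inequality the exponent is at most $\alpha$, and by~\eqref{eq:ach} it is at least $\alpha$.

If $\alpha>1$, then~\eqref{eq:bsc} gives $\ln\cosh\lambda>\Gamma_\lambda$ for some small $\lambda$. Now $L$ symmetric sensors of this size have $P_e\le(\cosh\lambda)^{-L}$ at a sum rate below $\ln2+L\Gamma_\lambda/\alpha$. The exponent is therefore at least $\alpha\ln\cosh\lambda/\Gamma_\lambda>\alpha$.

\section{Discussion}\label{sec:disc}

The advantage of very many weak sensors at high noise persists when all codes are allowed. For $p\ge p_0$, level-$0$ aggregation gives the least logarithmic loss at every positive capacity, and no fixed number of sensors matches it. For $p\le p_c$ it is never optimal under this loss. Between the two thresholds the answer depends on the capacity.

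In this middle range we have not located the exact boundary. Section~\ref{sec:gauss} shows that $S(s(C))\ge0$, with $S$ as in~\eqref{eq:S}, is necessary for~\eqref{eq:main}. We conjecture that it is also sufficient. We have also not determined $D(C)$ where~\eqref{eq:main} fails, nor the exact value of $P(C)$ at finite capacity.

\end{document}
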